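# A Lyapunov Proof of Convergence for the Extended Method of Successive Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended method of successive approximations (E-MSA) trains a continuous-depth network by maximizing a penalized Hamiltonian at each time. Li, Chen, Tai and E proved that it converges when the penalty is large enough. We give a short, self-contained proof of their theorem, which consists of differentiating one scalar function and completing a square. Unlike the earlier proofs, it needs no stability estimate for the perturbed state or co-state. It also gives an explicit threshold for the penalty. A different weight in the same computation gives the optimal growth of this threshold with the time horizon.

## 1. Introduction

The training of a deep residual network can be idealized as the optimal control of a differential equation (E, 2017). Pontryagin's maximum principle (PMP) then suggests an algorithm: propagate a state forward, propagate a co-state backward, and maximize the Hamiltonian separately at each time. This is the method of successive approximations, or MSA (Chernousko and Lyubushin, 1982). It uses no derivatives in the trainable parameters, but it may diverge. Li et al. (2018) added two quadratic penalties to the Hamiltonian. Their main result, Theorem 4 of that paper, is the convergence of the resulting E-MSA.

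The difficulty lies in estimating the change in cost when one control replaces another. The original argument compares two states and two co-states. The simplest later argument that we know is that of Kerimkulov et al. (2021), specialized to zero diffusion. It uses only one co-state, but it has three stages: expand the cost, prove a stability estimate for the distance between the trajectories, and insert that estimate into the remainder terms.

In this paper we show that the distance between the trajectories need not be estimated. We instead differentiate a single linear-quadratic function of their difference, of the kind that Konnov and Krotov (1999) used to design another algorithm. The difference disappears on completing a square, and what remains is bounded by the penalty in E-MSA.

Section 2 fixes the setting, and Section 3 contains the entire proof. Section 4, which the proof does not use, determines how large the penalty has to be. We compare our argument with earlier ones in Section 5 and conclude in Section 6.

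## 2. Training as Control of a Dynamical System

We work in the setting of Li et al. (2018), with all training inputs stacked into one vector $x_0\in\mathbb R^d$. Fix $T>0$ and an arbitrary parameter set $\Theta\subset\mathbb R^m$, which may be unbounded or discrete. Let $\mathcal U$ be the set of measurable controls $\theta:[0,T]\to\Theta$. The aim is to minimize

$$
J(\theta)=\Phi(X^\theta_T)+\int_0^T L(\theta_t)\,dt,\qquad \dot X^\theta_t=f(t,X^\theta_t,\theta_t),\quad X^\theta_0=x_0. \tag{1}
$$

Here $f$ and its Jacobian $\nabla_xf$ are continuous, and $L:\Theta\to\mathbb R$ is Borel measurable. As in that paper, it is understood that the state equation has an absolutely continuous solution for the controls considered. Relations that depend on $t$ hold almost everywhere.

The Hamiltonian is $H(t,x,p,\vartheta)=p\cdot f(t,x,\vartheta)-L(\vartheta)$. The co-state of $\theta$ solves the linear equation

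$$
\dot P^\theta_t=-\nabla_xH(t,X^\theta_t,P^\theta_t,\theta_t)=-\nabla_xf(t,X^\theta_t,\theta_t)^\top P^\theta_t,\qquad P^\theta_T=-\nabla\Phi(X^\theta_T). \tag{2}
$$

We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces.

## 3. Method of Successive Approximations

### 3.1 Error Estimate for a Change of Control

We assume that there is a constant $K>0$ with the following properties.

- **(A1)** $\Phi$ is differentiable, and $\Phi$ and $\nabla\Phi$ are $K$-Lipschitz.
- **(A2)** $f(t,\cdot,\vartheta)$ and $\nabla_xf(t,\cdot,\vartheta)$ are $K$-Lipschitz for all $t$ and $\vartheta$.

Both follow from the assumptions with the same labels in Li et al. (2018), which also require continuous second derivatives. For $F=\Phi$ or $F=f(t,\cdot,\vartheta)$ they give

$$
\|\nabla F\|\le K,\qquad \|F(x+y)-F(x)-\nabla F(x)y\|\le\tfrac K2\|y\|^2, \tag{3}
$$

since the remainder equals $\int_0^1(\nabla F(x+sy)-\nabla F(x))y\,ds$.

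Given controls $\theta$ and $\phi$, write $X=X^\theta$ and $P=P^\theta$, and define

$$
\begin{aligned}
a_t&=f(t,X_t,\phi_t)-f(t,X_t,\theta_t),\\
b_t&=\nabla_xH(t,X_t,P_t,\phi_t)-\nabla_xH(t,X_t,P_t,\theta_t),\\
\Delta H_{\phi,\theta}(t)&=H(t,X_t,P_t,\phi_t)-H(t,X_t,P_t,\theta_t)=P_t\cdot a_t-L(\phi_t)+L(\theta_t).
\end{aligned}
$$

The next statement is Lemma 2 of Li et al. (2018) with an explicit constant.

**Lemma 1.** *Assume (A1)–(A2), and put $\rho_0=e^{4KT}+K^{-2}$. Any controls $\theta,\phi$ of finite cost satisfy*

$$
J(\phi)-J(\theta)\le\int_0^T\Big[-\Delta H_{\phi,\theta}(t)+\frac{\rho_0}{2}\big(\|a_t\|^2+\|b_t\|^2\big)\Big]dt .
$$

**Proof.** Let $y=X^\phi-X$, and consider the absolutely continuous function

$$
V_t=\tfrac12w_t\|y_t\|^2-P_t\cdot y_t,\qquad w_t=Ke^{4K(T-t)}.
$$

By (2) and (3), $\|P_T\|\le K$ and $\|\dot P\|\le K\|P\|$, so $\|P_t\|\le Ke^{K(T-t)}\le w_t$.

Fix $t$, and put $F=f(t,\cdot,\phi_t)$ and $g=F(X+y)-F(X)$. Then $\dot y=a+g$ and $\dot P=b-\nabla F(X)^\top P$, so

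$$
\dot V=-P\cdot a+(wa-b)\cdot y+\Big[\tfrac12\dot w\|y\|^2+w\,y\cdot g-P\cdot\big(g-\nabla F(X)y\big)\Big]. \tag{4}
$$

By $\|g\|\le K\|y\|$ and (3), the bracket is at most

$$
\tfrac12\big(\dot w+2Kw+K\|P\|\big)\|y\|^2\le-\tfrac12Kw\|y\|^2. \tag{5}
$$

Completing the square in $y$ therefore gives

$$
\dot V+P\cdot a\le\frac{\|wa-b\|^2}{2Kw}\le\frac{w^2+1}{2Kw}\big(\|a\|^2+\|b\|^2\big)\le\frac{\rho_0}2\big(\|a\|^2+\|b\|^2\big), \tag{6}
$$

where the last step uses $K\le w\le Ke^{4KT}$.

Finally, $V_0=0$, and (3) gives $\Phi(X^\phi_T)-\Phi(X_T)\le V_T$. Integrate (6) over $[0,T]$ and add $\int_0^T(L(\phi_t)-L(\theta_t))\,dt$ to both sides. ∎

Thus $V$ starts at zero and ends above the change in terminal loss. Its weight decreases fast enough to absorb every term that involves the new trajectory.

### 3.2 Extended PMP and Convergence of the Extended MSA

For $\rho>0$, Li et al. (2018) define the augmented Hamiltonian

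$$
\tilde H(t,x,p,\vartheta,v,q)=H(t,x,p,\vartheta)-\tfrac\rho2\|v-f(t,x,\vartheta)\|^2-\tfrac\rho2\|q+\nabla_xH(t,x,p,\vartheta)\|^2 .
$$

We abbreviate $\tilde H^\theta_t(\vartheta)=\tilde H(t,X^\theta_t,P^\theta_t,\vartheta,\dot X^\theta_t,\dot P^\theta_t)$.

Their *extended PMP* consists of Hamilton's equations for $\tilde H$, with the boundary conditions in (1)–(2), and the requirement that the control maximize $\tilde H$. At $\vartheta=\theta_t$ both penalties vanish, and so do their gradients in $x$ and $p$. Hence $(X^\theta,P^\theta,\theta)$ always satisfies these Hamilton's equations. It solves the extended PMP exactly when the residual

$$
R^\theta(t)=\sup_{\vartheta\in\Theta}\tilde H^\theta_t(\vartheta)-\tilde H^\theta_t(\theta_t)\ \ge 0
$$

vanishes.

> **Algorithm 1 (E-MSA).** Choose $\theta^0\in\mathcal U$ and $\rho>0$. For $k=0,1,2,\dots$:
> 1. Compute $X^{\theta^k}$ from (1) and $P^{\theta^k}$ from (2).
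> 2. Choose $\theta^{k+1}\in\mathcal U$ such that $\theta^{k+1}_t$ maximizes $\tilde H^{\theta^k}_t$ over $\Theta$ for each $t$.

The convergence theorem applies to any sequence that the algorithm produces. It is stated in terms of

$$
\mu_k=\int_0^T\Delta H_{\theta^{k+1},\theta^k}(t)\,dt .
$$

**Theorem 2.** *Assume (A1)–(A2), $J(\theta^0)<\infty$ and $\inf_{\mathcal U}J>-\infty$. Let $\rho>\rho_0$ and $D=1-\rho_0/\rho$. The iterates of Algorithm 1 satisfy*

$$
J(\theta^{k+1})-J(\theta^k)\le-D\mu_k,\qquad 0\le\int_0^TR^{\theta^k}(t)\,dt\le\mu_k,\qquad \sum_{k=0}^\infty\mu_k\le\frac{J(\theta^0)-\inf_{\mathcal U}J}{D}.
$$

*In particular, $\mu_k\to0$ as $k\to\infty$, and the residual of the extended PMP tends to zero in $L^1(0,T)$.*

**Proof.** Take $\theta=\theta^k$ and $\phi=\theta^{k+1}$. Since $\phi_t$ maximizes $\tilde H^\theta_t$,

$$
0\le R^\theta(t)=\Delta H_{\phi,\theta}(t)-\tfrac\rho2\big(\|a_t\|^2+\|b_t\|^2\big). \tag{7}
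$$

This gives the second assertion. It also gives $L(\phi_t)\le L(\theta_t)+P_t\cdot a_t$. As $a=\dot y-g$ is integrable and $J$ is bounded below, every iterate has finite cost by induction. Lemma 1 and (7) now yield

$$
J(\theta^{k+1})-J(\theta^k)\le-\mu_k+\frac{\rho_0}{\rho}\mu_k=-D\mu_k .
$$

Summing over $k$ gives the third assertion. ∎

Theorem 2 contains Theorem 4 of Li et al. (2018), where convergence to the solution set of the extended PMP means that $\mu_k\to0$. Appendix A describes what this implies for limit points of the controls.

## 4. The Size of the Penalty

We chose the weight in Lemma 1 to keep the arithmetic short. Another choice shows that the method gives the correct order for the threshold, which is $e^{2KT}$ as $T\to\infty$.

**Proposition 3.** *Let $K,T>0$.*

*(i) Lemma 1 and Theorem 2 also hold with $\rho_0=16e^{2KT}+K^{-2}$.*

*(ii) If $0<\rho<(e^{2KT}-1)/8$, there is a smooth scalar problem satisfying all the other hypotheses of Theorem 2 for which $J(\theta^k)$ is constant and $\mu_k$ is a positive constant.*

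**Proof.** (i) Put $u=e^{K(T-t)}$ and $U=e^{KT}$, and use the weight

$$
w=K(3u^2-2u+u^3/U).
$$

Then $w_T\ge K$, so $V_T$ still bounds the change in terminal loss. Since $\|P\|\le Ku$,

$$
\dot w+2Kw+K\|P\|\le-c,\qquad c=K^2(u+u^3/U).
$$

Thus $c$ replaces $Kw$ on the right of (5) and in the denominators of (6). Since $0<w\le4Ku^2$,

$$
\frac{w^2+1}{c}\le16uU+K^{-2}\le16e^{2KT}+K^{-2}.
$$

The rest of both proofs is unchanged.

(ii) Take $\Theta=\mathbb R$, $L=0$, $f(t,x,\vartheta)=Kx+\vartheta$ and $\Phi(x)=\frac K2\sqrt{1+x^2}$. With $z_k=X^{\theta^k}_T$, the algorithm gives

$$
P^{\theta^k}_t=-\Phi'(z_k)e^{K(T-t)},\qquad \theta^{k+1}_t=\theta^k_t+P^{\theta^k}_t/\rho .
$$

Solving the state equation, we obtain

$$
z_{k+1}=z_k\Big(1-\frac{2\gamma}{\sqrt{1+z_k^2}}\Big),\qquad\gamma=\frac{e^{2KT}-1}{8\rho}>1 .
$$

Choose $\theta^0=0$ and $x_0=e^{-KT}\sqrt{\gamma^2-1}$. Then $z_k=(-1)^k\sqrt{\gamma^2-1}$. Hence neither $J(\theta^k)=\Phi(z_k)$ nor $\mu_k=\rho^{-1}\int_0^T|P^{\theta^k}_t|^2dt>0$ depends on $k$. ∎

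## 5. Discussion and Related Work

The passage from Lemma 1 to Theorem 2 is that of Li et al. (2018). The simplification is in the proof of the lemma. The table compares it with the original proof and with the deterministic case of Kerimkulov et al. (2021, Lemma 2.3), which is the closest earlier proof that we know.

| Ingredient | Li et al. | Kerimkulov et al. | This paper |
|---|---|---|---|
| Bound on $P^\theta$ | yes | yes | yes |
| Taylor expansions | four | two | two |
| Gronwall estimate for $P^\phi-P^\theta$ | yes | no | no |
| Gronwall estimate for $X^\phi-X^\theta$ | yes | yes | no |
| Hölder's inequality in time | yes | yes | no |
| Insertion of stability bounds into remainders | yes | yes | no |
| Stated threshold for $\rho$ | implicit | implicit | explicit |

Pairing the state difference with a co-state is classical (Rozonoer, 1959), and Kerimkulov et al. already use only the co-state of the old control. Our weight $w$ acts as an integrating factor, as in the proof of Gronwall's inequality. Placing it inside $V$ merges their three stages into the single differentiation (4). The result is also local in time. For example, (6) and (7) show that the time-dependent penalty $\rho_t=2(e^{4K(T-t)}+K^{-2})$ gives Theorem 2 with $D=1/2$.

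The form of $V$ is not new. Konnov and Krotov (1999) use an auxiliary function consisting of a co-state term and an exponentially weighted square of the state difference; we rely on the account in Reich et al. (2012, Equations 8 and 13). In their method this function is part of the algorithm, and the new control is computed along the new trajectory. E-MSA chooses the new control without knowing that trajectory, which leaves the term $(wa-b)\cdot y$ in (4). Our observation is that the strict negativity in (5) absorbs this term, at a price that the two existing penalties cover. Completing a square in this way is standard for dissipation inequalities in the sense of Willems (1972). We have not found this argument applied to E-MSA.

Several other works treat variants of the algorithm. Li and Hao (2018) prove a discrete-time error estimate using a discrete Gronwall lemma, and Liu and Frank (2021) transfer the original proof to symplectic Runge–Kutta schemes. Aghili and Mula (2020) allow inexact propagation and point out the need for constants that are easier to compute. Sethi and Šiška (2022) penalize the change in the control itself, while Ji and Liu (2026) take convex combinations of controls. Chertovskih et al. (2026) obtain descent for a different method from an exact increment formula, built by transporting the terminal cost along a reference flow.

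## 6. Conclusion and Outlook

The convergence of E-MSA follows from the pointwise inequality (6) and a telescoping sum. The same inequality identifies the worst-case growth of the required penalty. Since the weight enters only through (5), (6) and the condition $w_T\ge K$, it could be fitted to the co-state computed at each iteration. Whether the resulting layer-dependent penalties improve training in practice remains to be tested.

## Appendix A. Limit Points of the Iterates

This appendix is not used in the proof of Theorem 2.

The hypotheses of the theorem do not guarantee that the extended PMP has a solution. For example, take $d=1$, $\Theta=\mathbb R$, $f=\vartheta$, $L=0$ and $\Phi=\arctan$. Hamilton's equations for $\tilde H$ then reduce to (1)–(2), and every control has

$$
R^\theta(t)=\Phi'(X^\theta_T)^2/(2\rho)>0 .
$$

Convergence must therefore be measured by a quantity such as $\mu_k$, as Li et al. do. When the controls have a limit point in the following sense, it is a solution.

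**Proposition 4.** *In the setting of Theorem 2, let $L$ be lower semicontinuous. Suppose that a subsequence $\theta^{k_j}$ takes values in a fixed compact subset of $\Theta$ and converges almost everywhere to $\theta^*$. Then $R^{\theta^*}=0$ almost everywhere.*

**Proof.** Write $X^j,P^j$ for the state and co-state of $\theta^{k_j}$, and $X^*,P^*$ for those of $\theta^*$. Gronwall's inequality gives

$$
\begin{aligned}
\sup_t\|X^j_t-X^*_t\|&\le e^{KT}\int_0^T\|f(s,X^*_s,\theta^{k_j}_s)-f(s,X^*_s,\theta^*_s)\|\,ds,\\
\sup_t\|P^j_t-P^*_t\|&\le e^{KT}\Big(K\|X^j_T-X^*_T\|+\int_0^T\|\nabla_xf(s,X^j_s,\theta^{k_j}_s)-\nabla_xf(s,X^*_s,\theta^*_s)\|\,\|P^*_s\|\,ds\Big).
\end{aligned}
$$

By dominated convergence, the first right-hand side tends to zero, and then so does the second. By (1)–(2), $\dot X^j\to\dot X^*$ and $\dot P^j\to\dot P^*$ almost everywhere. Moreover, $\sum_k\int_0^TR^{\theta^k}dt<\infty$ by Theorem 2, so $R^{\theta^k}\to0$ almost everywhere.

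Fix a time $t$ at which all these limits hold and $\theta^{k_j}_t\to\theta^*_t$. For every $\vartheta\in\Theta$,

$$
\tilde H^{\theta^{k_j}}_t(\vartheta)\le H(t,X^j_t,P^j_t,\theta^{k_j}_t)+R^{\theta^{k_j}}(t).
$$

The left side tends to $\tilde H^{\theta^*}_t(\vartheta)$. Since $L$ is lower semicontinuous, the upper limit of the right side is at most $H(t,X^*_t,P^*_t,\theta^*_t)=\tilde H^{\theta^*}_t(\theta^*_t)$. Hence $R^{\theta^*}(t)=0$. ∎
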